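# The cost of multiplying nearly sparse matrices with algebraic decay, with application to density matrices of insulators and metals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the work needed to multiply $n\times n$ matrices with algebraic decay, and to compute density matrices from them, with root-mean-square Frobenius error $\varepsilon\sqrt n$. The indices are points of bounded density in $\mathbb R^d$, the spectral norms are bounded, and the elements decay as the power $-\lambda$ of the distance, $\lambda>d/2$. Then $N=\varepsilon^{-d/(\lambda-d/2)}$ elements per row are significant, and classical multiplication of the truncated matrices takes order $nN^2$ operations. We replace the keep-or-drop test of the SpAMM algorithm by unbiased sampling graded by distance. For $\lambda\ge d$ the expected work becomes $O(nN\log^4(1/\varepsilon))$, using only classical dense products. With recent bounds for fast rectangular multiplication it is $nN^{1+o(1)}$ for all $\lambda\ge 3d/4$. Every algorithm needs $\Omega(nN)$ operations. The same exponents hold, and are optimal, for the density matrix of a system with a fixed gap. We also treat metals at zero temperature, assuming $\lambda>d+1$ and a bounded density of states at the Fermi level. Purification with the new product and fast dense multiplication then takes $n\varepsilon^{-2d-o(1)}$ operations for $d=1,2$ and $n\varepsilon^{-25/4-o(1)}$ for $d=3$, while the answer can require $\Omega(n\varepsilon^{-2d})$ non-zero elements.

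## 1. Introduction

Linear scaling electronic structure methods obtain the density matrix of a Hamiltonian $H$ from a sequence of matrix products. They are efficient because matrix elements decay with the distance between basis functions. If $N$ elements per row are significant at the requested accuracy, a matrix occupies about $nN$ words, but a classical product of two truncated matrices takes about $nN^2$ operations.

For exponential decay, $N$ is polylogarithmic in the inverse accuracy and the extra factor is tolerable. For algebraic decay, $N$ is a power of the inverse accuracy and the extra factor becomes the main obstacle. Algebraic decay occurs for long-range Hamiltonians and for the density matrices of metals at zero temperature. In a typical metal the elements decay as $r^{-(d+1)/2}$, so the rows are not even absolutely summable.

Challacombe and Bock [7] introduced the sparse approximate matrix multiply (SpAMM) with such problems in mind. They asked which rates of algebraic decay permit fast multiplication, and they left the efficiency of their method for metals in question. Artemov [2] compared truncation, SpAMM and their combination for exponential decay and obtained the same asymptotic error estimate for all three. This leads to a question about the problem itself: can a product, or a density matrix, be computed at essentially the cost of writing it down? We show that it can, for a range of algebraic decay that extends well beyond summability.

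**Related work.** Error control for purification is developed in [19], and for purification with SpAMM in [3]. Those works choose tolerances that guarantee an accuracy, but do not determine the resulting complexity. Decay of spectral projectors is studied in [4].

Our algorithm uses several known ideas. Importance sampling of matrix products goes back to Cohen and Lewis [9] and to Drineas, Kannan and Mahoney [10]. Numerically sparse matrices are considered in [5]. For summable decay, our multiplication bound is close in spirit to these works. Giving different effort to different pairs of scales is familiar from adaptive wavelet methods [8], and replacing distant blocks by low-rank ones from hierarchical matrices [15]. We assume no smoothness of the elements. Yuster and Zwick [25] applied fast rectangular multiplication to sparse matrices; see [6] for recent work on approximately sparse products. We also use the description of decay by differences of a group of conjugations [14], and positive definite tapers [12].

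For banded Hamiltonians there are alternatives to matrix-matrix multiplication. These include Chebyshev expansion [13], pole expansion with sparse factorization [11, 16], and probing for local elements [23]. Their efficiency rests on cheap products with $H$ or on small separators, which algebraic decay does not provide. We make no claim to outperform sparse factorization for banded $H$. Low-rank structure in gapless systems is discussed in [24].

**Outline and structure.** There are three main contributions:

- a multiplication algorithm whose exponent is optimal for $\lambda\ge3d/4$ (Theorems 3.5 and 5.1);
- the same bound for smooth matrix functions, including gapped density matrices (Theorem 3.6);
- a full error and work analysis of purification without a gap, whose cost matches the worst-case size of the output for $d=1,2$ (Theorem 3.8).

Section 2 describes the algorithm and Section 3 states the estimates. Section 4 specifies the iterations built on the product. Section 5 gives lower bounds and compares the methods, and Section 6 concludes. All proofs are in Appendix A.

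## 2. The graded algorithm

### 2.1. Matrix representation

Index $i$ has a position $x_i\in\mathbb R^d$, and $r_{ij}=\|x_i-x_j\|_\infty$. A cube of level $a\ge0$ is a half-open dyadic cube of side $2^a$. We assume that each cube of level $0$ contains at most $\gamma$ indices. Input matrices are real. The *range* of a matrix is the largest $r_{ij}$ at which it has a non-zero element.

We write $\|A\|$ for the spectral norm, and measure errors in the norm

$$\|A\|_\circ=\big(n^{-1}\,\mathbb E\|A\|_F^2\big)^{1/2}.$$

The expectation matters only when $A$ is random.

Let $\Pi_aA$ retain the elements $(i,j)$ whose cubes of level $a$ coincide or touch. It retains all elements with $r_{ij}\le2^a$ and has range at most $2^{a+1}$. These masks are nested. With $\Pi_{-1}=0$, the *shells* of $A$ are

$$A^{(a)}=\Pi_aA-\Pi_{a-1}A .$$

The matrix $\Pi_aA$ is a sum of $3^d$ matrices, each having at most one block of $A$ in every block row and block column. Hence

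$$\|\Pi_aA\|\le3^d\|A\|,\qquad \|A^{(a)}\|\le2\cdot3^d\|A\|.\tag{2.1}$$

### 2.2. Sampling in the product space

SpAMM compares a product of two block norms with a threshold and then either performs or omits the block product. Algorithm 1 uses a ratio of the same form to decide what fraction of the inner indices to keep.

> **Algorithm 1.** $\mathrm{Graded}(A,B,t,\tau)$
>
> **Input:** $A=\Pi_JA$, $B=\Pi_JB$, numbers $t_0\ge\dots\ge t_J>0$, and $\tau>0$.
>
> 1. Set $\tilde C=0$. For each pair $0\le a,b\le J$, perform steps 2–4.
> 2. Set $\theta=\tau/\big((J+1)\,t_{\max(a,b)}\big)$. Let $u_k$ be column $k$ of $A^{(a)}$ and $v_k^T$ be row $k$ of $B^{(b)}$.
> 3. Keep each $k$ independently with probability $p_k=\min\{1,(|u_k|^2+|v_k|^2)/\theta^2\}$.
> 4. Add $\sum_{k\text{ kept}}p_k^{-1}u_kv_k^T$ to $\tilde C$.
> 5. Return $\tilde C$.

Here $|\cdot|$ is the Euclidean norm. The range of the output is at most the sum of the ranges of the inputs.

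### 2.3. Leaf level multiplication

In step 4, the kept indices in one cube of level $\min(a,b)$ form a dense rectangular product. Suppose that an $M\times M^\alpha$ matrix is multiplied by an $M^\alpha\times M$ matrix in $M^{2+w(\alpha)+o(1)}$ operations, where $0\le\alpha\le1$. We use two choices of $w$:

$$w_{\rm cl}(\alpha)=\alpha,\qquad 
w_{\rm f}(\alpha)=\begin{cases}0,&\alpha\le1/2,\\[2pt] \alpha+\dfrac1{4\alpha}-1,&\alpha\ge1/2.\end{cases}\tag{2.2}$$

The first is classical multiplication. The second is the bound of [21, Corollary 1.2] and [1, Theorem 1.2], which extend the square exponent $9/4$ of [18]. Only the statements involving $w_{\rm f}$ depend on these preprints.

Both functions are convex and non-decreasing. Applying (2.2) on a fine finite grid of exponents gives, for each $\eta>0$, the cost $O(M^{2+w(\alpha)+\eta})$ uniformly in $\alpha$. For $w_{\rm cl}$ one can take $\eta=0$.

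## 3. Error and work estimates

*Work* means the expected number of exact arithmetic operations, comparisons and random draws. The tree of cubes is given, and an input element can be read at unit cost. Throughout, $0<\varepsilon\le1/2$. Constants $C$ may depend on $d$, $\gamma$ and the decay parameters, but not on $n$ or $\varepsilon$. We write $\widehat O(Y)$ for a bound $O(\varepsilon^{-\eta}Y)$ attainable for every fixed $\eta>0$.

**Definition 3.1.** Let $\operatorname{tail}_r(A)$ be the $\|\cdot\|_\circ$ norm of the part of $A$ with $r_{ij}>r$. For fixed $s,c>0$, the class $\mathcal D_s$ consists of the matrices with

$$\|A\|\le1,\qquad \operatorname{tail}_r(A)\le c\,r^{-s}\quad\text{for all }r\ge1.$$

We put

$$N=\varepsilon^{-d/s},\qquad \kappa=\max\{0,\,1-2s/d\}.$$

A bound $|a_{ij}|\le C(1+r_{ij})^{-\lambda}$ with $\lambda>d/2$ gives the tail condition with $s=\lambda-d/2$. If $\lambda>d$, it also gives the norm condition after scaling by a constant. The class is more general, since it requires decay only on average.

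**Definition 3.2.** A symmetric matrix $H$ with $\|H\|\le1$ satisfies *condition (M)* at accuracy $\varepsilon$ if, for fixed $c>0$ and $\lambda>d+1$,

1. $|h_{ij}|\le c(1+r_{ij})^{-\lambda}$ for all $i,j$;
2. at most $cny$ eigenvalues lie in $[-y,y]$, for every $y\ge\varepsilon^2$.

The Fermi level is zero, and the density matrix is $D=(I-\operatorname{sign}H)/2$.

Condition (M) requires neither a gap nor periodicity. We begin with two lemmas on a single call of Algorithm 1.

**Lemma 3.3.** *Let $\tilde C=\mathrm{Graded}(A,B,t,\tau)$.*

*(a) Suppose $\|A^{(a)}\|_\circ\le t_a$ and $\|B^{(a)}\|_\circ\le t_a$ for all $a\le J$. The inputs may be random, provided that the algorithm uses fresh random draws. Then $\|\tilde C-AB\|_\circ\le\tau$, and the expected fraction of indices kept for the pair $(a,b)$ is at most*

$$2(J+1)^2\,(t_at_b/\tau)^2 .$$

*(b) For fixed inputs with $\|A\|,\|B\|\le3$, and with no assumption on their shells,*

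$$\Pr\big(\|\tilde C-AB\|>1/4\big)\le2n\exp(-c_d\,t_J^2/\tau^2),$$

*where $c_d>0$ depends only on $d$.*

**Lemma 3.4.** *Let $a\ge b$, $0\le\alpha<1$ and $q\ge1$. Suppose that the expected fraction of indices kept for the pair $(a,b)$, or $(b,a)$, is at most $q\,2^{-bd(1-\alpha)}$. Then the work for that pair is*

$$O\big(n\,2^{ad}\,2^{bd(w(\alpha)+\eta)}\,q^{\Lambda}\big),\qquad \Lambda=\frac{w(1)-w(\alpha)}{1-\alpha}\le1 .$$

The lemmas express a balance. Near shells need high relative accuracy, but their blocks are small. Distant shells have large blocks, but few inner indices survive.

**Theorem 3.5.** *Let $A,B\in\mathcal D_s$. A matrix $\tilde C$ with $O(N)$ non-zero elements per row and $\|\tilde C-AB\|_\circ\le\varepsilon$ can be computed with work*

$$O\big(nN^{1+\kappa}\log^4(1/\varepsilon)\big)$$

*using classical leaf products, and with work $\widehat O\big(nN^{1+w_{\rm f}(\kappa)}\big)$ using fast leaf products.*

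The work is therefore almost proportional to $nN$ for $s\ge d/2$ with classical leaves, and for $s\ge d/4$ with fast leaves. The same is true for matrix functions.

**Theorem 3.6.** *Fix a real function $f\in C^\infty(\mathbb R)$, and let $H\in\mathcal D_s$ be symmetric. For either choice of $w$, a matrix $\tilde F$ with $\|\tilde F-f(H)\|_\circ\le\varepsilon$ can be computed with work $\widehat O\big(nN^{1+w(\kappa)}\big)$. The constants depend on $f$.*

Only the values of $f$ on the spectrum determine $f(H)$. The theorem thus covers the density matrix at a fixed gap or a fixed positive temperature. It also covers the inverse and the inverse square root of a uniformly positive definite matrix.

Without a gap, we use McWeeny's iteration [17] in its sign function form:

$$g(x)=\tfrac12(3x-x^3),\qquad X_0=H,\qquad X_{k+1}=g(X_k).$$

Put $\rho_k=(3/2)^k$, and let $K$ be the largest integer with $\rho_K\le\varepsilon^{-2}$.

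**Lemma 3.7.** *Under condition (M), for $0\le k\le K$ and $r\ge1$,*

$$\|X_k-\operatorname{sign}H\|_\circ\le C\rho_k^{-1/2},$$

$$\operatorname{tail}_r(X_k)+\operatorname{tail}_r(X_k^2)\le C\min\{r^{-1/2},\ \rho_kr^{-3/2}\}.$$

An error made at step $k$ can be amplified by $\rho_K/\rho_k$, so the early steps must be much more accurate than the final result. The lemma shows that the far tails of the early iterates are smaller by the same factor. One cutoff radius, close to $\varepsilon^{-2}$, therefore serves every step.

**Theorem 3.8.** *Under condition (M), Algorithm 2 below returns $\tilde D$ with $\|\tilde D-D\|_\circ\le C\varepsilon$. With fast leaf products its work is*

$$\widehat O\big(n\,\varepsilon^{-2d(1+w_{\rm f}(1-1/d))}\big).$$

*For $d=1,2,3$ this is $\widehat O(n\varepsilon^{-2})$, $\widehat O(n\varepsilon^{-4})$ and $\widehat O(n\varepsilon^{-25/4})$, respectively. With classical leaf products and $d\ge3$, the work is $\widehat O(n\varepsilon^{-(4d-2)})$.*

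All these bounds are strictly linear in $n$, with no hidden factor $\log n$.

## 4. Implementation details

### 4.1. Products and smooth functions

For a single product, we truncate both inputs at a radius of order $\varepsilon^{-1/s}$ and call Algorithm 1 with $t_a=C2^{-as}$.

For a smooth function, we truncate and rescale $H$ once, obtaining a matrix $G$ with $\|G\|\le1$. We then run the Chebyshev recurrence

$$Y_0=I,\qquad Y_1=G,\qquad Y_{k+1}=2\,\mathrm{Graded}(G,Y_k,t,\tau)-Y_{k-1}.\tag{4.1}$$

The Chebyshev coefficients of the fixed function are regarded as given. The parameters are chosen in the proof of Theorem 3.6.

### 4.2. The full purification algorithm

Purification is nonlinear, and its iterates must remain bounded in the spectral norm. Sharp truncation can increase that norm, so we use a taper.

Fix an even, positive definite $C^2$ function $\phi$ supported in $[-1,1]^d$, with $\phi(0)=1$. A product of rescaled cubic B-splines is an example. Put

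$$L=K\varepsilon^{-2},\qquad (\mathcal SZ)_{ij}=\phi\big((x_i-x_j)/L\big)\,z_{ij}.$$

The map $\mathcal S$ is a Hadamard product with a positive semidefinite matrix of unit diagonal. By Schur's inequality it does not increase the spectral norm. Since $|\phi|\le1$, it does not increase the Frobenius norm either.

Let $J$ be the least integer with $2^J\ge2L$. For a sufficiently large constant $C_0$, set

$$\tau_k=\rho_kL^{-3/2},\qquad t^k_a=C_0K\min\{2^{-a/2},\ \rho_k2^{-3a/2}\},\quad 0\le a\le J.\tag{4.2}$$

> **Algorithm 2.** Graded purification
>
> 1. Choose a uniformly shifted grid of cells of side $L^3$. Let $H'$ be $H$ with the elements between different cells removed. Set $\tilde X_0=\mathcal SH'$.
> 2. For $k=0,\dots,K-1$, compute
>    - $Y=\mathrm{Graded}(\tilde X_k,\tilde X_k,t^k,\tau_k)$,
>    - $Z=\mathrm{Graded}(\tilde X_k,Y,t^k,\tau_k)$,
>    - $\tilde X_{k+1}=\mathcal S\big(\tfrac32\tilde X_k-\tfrac14(Z+Z^T)\big)$.
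> 3. Replace by zero each row of $\tilde X_K$ whose Euclidean norm exceeds $2$.
> 4. Return $\tilde D=(I-\tilde X_K)/2$.

Only elements of $H$ at distance at most $L$ are read. Every $\tilde X_k$ has range at most $L$, and $Y$ has range at most $2L$, so both are admissible inputs of Algorithm 1. The cells confine the effect of an unlucky sample, and step 3 limits its size.

## 5. Results on optimality and comparison of the methods

### 5.1. Bounds for arbitrary methods

The lower bounds hold for all small $\varepsilon$, on arbitrarily large boxes of the lattice $\mathbb Z^d$ with one or two indices per site.

**Theorem 5.1.**

*(a) Fix $s>0$. Any randomized algorithm that multiplies all matrices in $\mathcal D_s$ with error at most $\varepsilon$ reads $\Omega(nN)$ elements in expectation on some input. The same holds for computing $(I-\operatorname{sign}H)/2$ for symmetric $H\in\mathcal D_s$ with no spectrum in $(-1/2,1/2)$.*

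*(b) There are Hamiltonians satisfying condition (M), with constants independent of $\varepsilon$, for which every matrix within $O(\varepsilon)$ of $D$ has $\Omega(n\varepsilon^{-2d})$ non-zero elements.*

Part (a) applies to any output format. Part (b) concerns output as an explicit sparse matrix.

### 5.2. Slow decay

Call a method *norm-based* if it returns $\tilde c_{ij}=\sum_k\omega_{ikj}a_{ik}b_{kj}$, where the possibly random weights depend on the inputs only through the absolute values of their elements. Truncation, SpAMM and their combination have this form, with weights in $\{0,1\}$. Algorithm 1 has this form with more general weights.

**Theorem 5.2.** *Let $0<s\le d/2$.*

*(a) A norm-based method with error at most $\varepsilon$ on $\mathcal D_s$ uses $\Omega(nN^{1+\kappa})$ non-zero weights in expectation on some input. If its weights lie in $\{0,1\}$, it uses $\Omega(nN^2)$.*

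*(b) Suppose that some algorithm multiplies matrices in $\mathcal D_s$ with work $O(nN^{1+y})$ for all $n$ and $\varepsilon$. Let $M$ be a power of $2^d$, and let $m$ be the power of two in $(M^\kappa/2,M^\kappa]$. Then, for each fixed $\delta>0$, sign matrices of sizes $M\times m$ and $m\times M$ and spectral norm $O(\sqrt M)$ can be multiplied with root-mean-square Frobenius error $\delta M\sqrt m$ and work $O(M^{2+y})$.*

By (a), the classical exponent in Theorem 3.5 is optimal among methods that form weighted scalar products in this way. By (b), improving the fast exponent would make constant-accuracy dense multiplication faster than the exact bound (2.2).

The table gives the work per row for one product, omitting factors $\varepsilon^{-o(1)}$.

| Decay | Truncation, classical | Truncation, fast | Graded, classical | Graded, fast | Lower bound |
|---|---|---|---|---|---|
| $\lambda\ge d$ | $N^2$ | $N^{5/4}$ | $N$ | $N$ | $N$ |
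| $3d/4\le\lambda<d$ | $N^2$ | $N^{5/4}$ | $N^{1+\kappa}$ | $N$ | $N$ |
| $d/2<\lambda<3d/4$ | $N^2$ | $N^{5/4}$ | $N^{1+\kappa}$ | $N^{\kappa+1/(4\kappa)}$ | $N$ |

## 6. Discussion and concluding remarks

For bounded matrices with decay exponent $\lambda\ge3d/4$, the complexity of multiplication and of the gapped density matrix is $nN^{1+o(1)}$. For $\lambda\le d$, omitting small products cannot improve on $nN^2$ scalar products in the worst case. The gain comes from reweighting the products that are kept. Under condition (M), purification reaches the worst-case output size in one and two dimensions, and its $25/24$-th power per row in three, up to factors $\varepsilon^{-o(1)}$.

The results concern mean-square Frobenius error in exact arithmetic, and we report no numerical experiments. The classical version needs only ordinary dense products at the leaves, whereas the fast exponents are of theoretical interest. We claim no gain for the multiplication of exponentially decaying matrices at high accuracy. The optimal exponent remains undetermined for $\lambda<3d/4$, and for three-dimensional metals a gap between $6$ and $25/4$ remains.

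## Appendix A. Proofs of Lemmas and Theorems

We use two standard inequalities. If $X,Y$ are symmetric and $f$ has Lipschitz constant $\operatorname{Lip}f$ on an interval containing both spectra, then

$$\|f(X)-f(Y)\|_F\le \operatorname{Lip}f\cdot\|X-Y\|_F.\tag{A.1}$$

To see this, take matrix elements between eigenvectors of $X$ and eigenvectors of $Y$.

The second is the matrix Bernstein inequality [20, Theorem 1.6]. Let $Z_l$ be independent, centered $n\times n$ matrices with $\|Z_l\|\le\beta$. If both $\|\sum\mathbb EZ_lZ_l^T\|$ and $\|\sum\mathbb EZ_l^TZ_l\|$ are at most $\sigma^2$, then

$$\Pr\Big(\Big\|\sum Z_l\Big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2/2}{\sigma^2+\beta y/3}\Big).\tag{A.2}$$

### Proof of Lemma 3.3

Condition on $A$ and $B$. The error is a sum, over $(a,b,k)$ with $0<p_k<1$, of independent centered matrices

$$Z_k=(\chi_k/p_k-1)\,u_kv_k^T,$$

where $\chi_k$ indicates that $k$ is kept. For one pair $(a,b)$,

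$$\sum_k\mathbb E\|Z_k\|_F^2\le\theta^2\sum_k\frac{|u_k|^2|v_k|^2}{|u_k|^2+|v_k|^2}\le\theta^2\min\{\|A^{(a)}\|_F^2,\|B^{(b)}\|_F^2\}.$$

The expectation over the inputs is at most $n\theta^2t_{\max(a,b)}^2=n\tau^2/(J+1)^2$. Summing over the pairs proves the error bound. Moreover,

$$\mathbb E\sum_kp_k\le \frac{2n\,t_{\min(a,b)}^2}{\theta^2}=2n(J+1)^2(t_at_b/\tau)^2 .$$

This proves (a).

For (b), we have $\|Z_k\|\le|u_k||v_k|/p_k\le\theta^2/2$. In the semidefinite order,

$$\sum_k\mathbb EZ_kZ_k^T\preceq\sum_{k:\,0<p_k<1}\frac{|v_k|^2}{p_k}u_ku_k^T\preceq\theta^2A^{(a)}(A^{(a)})^T.$$

Likewise $\sum_k\mathbb EZ_k^TZ_k\preceq\theta^2(B^{(b)})^TB^{(b)}$. Every threshold satisfies $\theta\le\tau/((J+1)t_J)$. By (2.1), we may apply (A.2) to the sum over all pairs with $\beta,\sigma^2\le C\tau^2/t_J^2$ and $y=1/4$. ∎

### Proof of Lemma 3.4

By transposition it suffices to treat the pair $(a,b)$. Computing the probabilities costs $O(n2^{ad})$. Put $p=\min\{1,q2^{-bd(1-\alpha)}\}$.

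For a non-empty cube $Q$ of level $b$, let $m_Q$ be the number of kept indices in $Q$. Let $M_Q$ be the number of all indices in $Q$ and its neighbors. Then

$$M_Q\le C2^{bd},\qquad\sum_QM_Q\le3^dn,\qquad\mathbb E\sum_Qm_Q\le pn .$$

The contribution of $Q$ is a dense product with at most $C2^{ad}$ rows, inner dimension $m_Q$, and $M_Q$ columns.

Write $M=M_Q$ and $m=\lceil pM\rceil$, so that $m\le\min\{M,CqM^\alpha\}$. After padding, the contribution splits into at most

$$\frac{C2^{ad}}{M}\Big(1+\frac{m_Q}{pM}\Big)$$

products of shape $M\times m\times M$. Convexity gives $w(\alpha')\le w(\alpha)+\Lambda(\alpha'-\alpha)$ for $\alpha\le\alpha'\le1$. Together with monotonicity, this bounds the cost of each such product by $CM^{2+w(\alpha)+\eta}q^\Lambda$. The cube $Q$ therefore costs at most

$$C\,2^{ad}\,2^{bd(w(\alpha)+\eta)}\,q^\Lambda\,(M_Q+m_Q/p).$$

Sum over $Q$ and take expectations. ∎

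### Proof of Theorem 3.5

Let $J$ be the least integer with $2^{-Js}\le\varepsilon$, so that $2^{Jd}=O(N)$. By (2.1),

$$\|AB-(\Pi_JA)(\Pi_JB)\|_\circ\le\operatorname{tail}_{2^J}(A)+3^d\operatorname{tail}_{2^J}(B)\le C\varepsilon.$$

We have $\|A^{(0)}\|_\circ\le1$ and $\|A^{(a)}\|_\circ\le\operatorname{tail}_{2^{a-1}}(A)$ for $a\ge1$, and likewise for $B$. Lemma 3.3 thus applies to the truncated inputs with $t_a=C2^{-as}$ and $\tau=\varepsilon$. The total error is $O(\varepsilon)$, and the output has range $O(2^J)$.

For $a\ge b$, the expected fraction of kept indices is at most

$$C(J+1)^2\min\{1,2^{2s(J-a-b)}\}.$$

Put $\sigma=\min\{2s,d\}=d(1-\kappa)$. Since $\min\{1,y^{2s}\}\le y^\sigma$ for all $y>0$, this fraction is at most

$$C(J+1)^2\,2^{d(J-a)}\,2^{-bd(1-\kappa)}.$$

Lemma 3.4 with $\alpha=\kappa$ bounds the work for each pair by $O\big(n(J+1)^22^{Jd(1+w(\kappa)+\eta)}\big)$. There are $(J+1)^2$ pairs. Rescaling $\varepsilon$ by a constant completes the proof. ∎

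### Proof of Theorem 3.6

Let $J_0$ be the least integer with $2^{-J_0s}\le\varepsilon$. Put

$$G_b=3^{-d}\Pi_bH,\qquad G=G_{J_0},\qquad F(x)=f(3^dx).$$

Then $\|G_b\|\le1$, and (A.1) gives $\|F(G)-f(H)\|_\circ\le C\varepsilon$.

The coefficients of the Chebyshev series $F=\sum c_kT_k$ on $[-1,1]$ decay faster than every power of $k$. Hence $\sum|c_k|\le C$, and the series can be cut at a degree $\ell=\widehat O(1)$, $\ell\ge1$, with uniform error at most $\varepsilon$.

Let $J$ be the least integer with $2^J\ge\ell2^{J_0+1}$. For $k\le\ell$, both $T_k(G)$ and the matrix $Y_k$ in (4.1) have range at most $2^J$. We claim that

$$\|T_k(G)^{(a)}\|_\circ\le C\ell^{2+s}2^{-as}\qquad(k\le\ell,\ a\le J).\tag{A.3}$$

If $2^a<4\ell$, this follows from $\|T_k(G)\|\le1$. Otherwise, let $b$ be the largest integer with $\ell2^{b+2}\le2^a$. Then $0\le b<J_0$. The matrix $T_k(G_b)$ has range at most $2^{a-1}$, so its shell $a$ vanishes. Since $|T_k'|\le k^2$ on $[-1,1]$, (A.1) gives

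$$\|T_k(G)-T_k(G_b)\|_\circ\le C\ell^22^{-bs},$$

which proves (A.3).

Since $\varepsilon\le C\ell^s2^{-Js}$, we can choose $t_a=C'\ell^{2+s}2^{-as}$ to exceed the right side of (A.3) by at least $\varepsilon$. Put $\tau=\varepsilon/(2\ell^2)$.

We show by induction that $\|Y_k-T_k(G)\|_\circ\le\varepsilon$. If this holds up to $k<\ell$, then Lemma 3.3 applies to the first $k$ calls in (4.1), and their errors satisfy $\|E_j\|_\circ\le\tau$. With $U_j$ denoting the Chebyshev polynomials of the second kind,

$$Y_{k+1}-T_{k+1}(G)=2\sum_{j=1}^kU_{k-j}(G)E_j .$$

As $\|U_j(G)\|\le j+1$, this has norm at most $2\ell^2\tau=\varepsilon$.

Thus $\tilde F=\sum_{k\le\ell}c_kY_k$ has error $O(\varepsilon)$. In each call, the expected fraction of kept indices is $\widehat O(1)\min\{1,2^{2s(J-a-b)}\}$. The work calculation of Theorem 3.5 applies, with $2^{Jd}=\widehat O(N)$ and $\widehat O(1)$ calls. Finally, rescale $\varepsilon$ by a constant. ∎

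### Proof of Lemma 3.7

Let $g_k$ be the $k$-fold iterate of $g$, and let $\mu_j$ be the eigenvalues of $H$. Summing the eigenvalue count in (M) over dyadic intervals gives

$$\frac1n\sum_j(y+|\mu_j|)^{-2}\le\frac Cy\qquad(y\ge\varepsilon^2/4).\tag{A.4}$$

We need one more dyadic sum. If $\|Z\|_\circ\le\beta$ and $\operatorname{tail}_r(Z)\le\beta r^{-3/2}$ for all $r\ge1$, then

$$\frac1n\sum_{i,j}|z_{ij}|^2\min\{1,r_{ij}/r\}^4\le C\beta^2\Big(r^{-3}+r^{-4}\sum_{1\le 2^l\le r}2^l\Big)\le C\beta^2r^{-3}.\tag{A.5}$$

This applies to $H$ with $\beta=C$, because $\lambda-d/2>3/2$.

*Convergence.* For $0<x<1$, put $\psi(x)=x/\sqrt{1-x^2}$. The identity $1-g(x)^2=(1-x^2)^2(4-x^2)/4$ gives

$$\frac{\psi(g(x))}{\psi(x)}=\frac{3-x^2}{\sqrt{(1-x^2)(4-x^2)}}\ge\frac32 .$$

The inequality is equivalent to $21x^2\ge5x^4$. Hence $\psi(g_k(x))\ge\rho_kx$. By oddness, on $[-1,1]$,

$$|\operatorname{sign}x-g_k(x)|\le1-g_k(x)^2\le(1+\rho_k^2x^2)^{-1}.$$

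The first assertion now follows from (A.4) with $y=1/\rho_k$.

*A region on which $g_k$ is bounded.* Let

$$\mathcal B=\{x+iy:\ |y|\le|x|/3,\ x^2\le3/2\}.$$

We have

$$g(x+iy)=\tfrac12x(3-x^2+3y^2)+\tfrac i2\,y(3-3x^2+y^2).$$

On $\mathcal B$, $|3-3x^2+y^2|\le3-x^2+3y^2$. Also, the real part has modulus at most $|x|(3-2x^2/3)/2\le\sqrt{3/2}$. Therefore $g(\mathcal B)\subset\mathcal B$.

Next let $|z|\le1/(4\rho_k)$. From $|g(z)|\le\frac32|z|\exp(|z|^2/3)$, induction gives $|g_j(z)|\le2\rho_j|z|$ for $j\le k$. Indeed, the accumulated exponent is at most $\sum_{j<k}\rho_j^2/(12\rho_k^2)\le1/15$.

Thus $|g_k|\le2$ on the union of $\mathcal B$ and this disk. The boundary $\Gamma$ of the union surrounds $[-1,1]$. It consists of two circular arcs, four segments of the lines $|y|=|x|/3$, and two vertical segments. Consequently, for $z\in\Gamma$, $\mu\in[-1,1]$ and fixed $p>1$,

$$|z|\ge\frac1{4\rho_k},\qquad |z-\mu|\ge\frac{|z|+|\mu|}{C},\qquad\int_\Gamma|z|^{-p}\,|dz|\le C\rho_k^{p-1}.\tag{A.6}$$

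By (A.4) and (A.6), the resolvent $G=(z-H)^{-1}$ satisfies

$$\|G\|\le C|z|^{-1},\qquad\|G\|_\circ\le C|z|^{-1/2}\qquad(z\in\Gamma).$$

*Tails for $r\ge\rho_k$.* For $\xi\in[-1/r,1/r]^d$, let $\Phi=\operatorname{diag}(e^{i\xi\cdot x_j})$. Define

$$Z^\pm=\Phi^{\pm1}Z\Phi^{\mp1},\qquad\Delta Z=Z^+-2Z+Z^- .$$

The operator $\Delta$ multiplies element $(i,j)$ by $2\cos(\xi\cdot(x_i-x_j))-2$. By (A.5), $\|\Delta H\|_\circ\le Cr^{-3/2}$. Since $\lambda>d+1$, the absolute row and column sums of $V_\pm=H^\pm-H$ are $O(1/r)$, so $\|V_\pm\|\le C/r$.

Applying the resolvent identity twice gives

$$\Delta G=G(\Delta H)G+\sum_\pm GV_\pm GV_\pm G^\pm .$$

In the first term we estimate $\Delta H$ in $\|\cdot\|_\circ$, and in the others we estimate the first factor $G$ in that norm. This yields

$$\|\Delta G\|_\circ\le C\big(|z|^{-2}r^{-3/2}+|z|^{-5/2}r^{-2}\big).$$

Let $Z$ be $X_k$ or $X_k^2$. Cauchy's formula on $\Gamma$ and (A.6) give

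$$\|\Delta Z\|_\circ\le C\big(\rho_kr^{-3/2}+\rho_k^{3/2}r^{-2}\big)\le C\rho_kr^{-3/2}.$$

Now average the square of this inequality over $\xi$. If $r_{ij}>r$, the mean of $\cos(\xi\cdot(x_i-x_j))$ is a product of factors $\sin u/u$, one of which has $|u|>1$. The mean is therefore at most $\sin1$, and the mean square of the multiplier is at least $4(1-\sin1)^2$. Hence $\operatorname{tail}_r(Z)\le C\rho_kr^{-3/2}$.

*Tails for $r<\rho_k$.* Choose $j<k$ with $\rho_j\le r<\rho_{j+1}$. The convergence estimate gives $\|X_k-X_j\|_\circ\le Cr^{-1/2}$, and the same bound follows for $X_k^2-X_j^2$. The previous case bounds the tails of $X_j$ and $X_j^2$ by $Cr^{-1/2}$. The triangle inequality completes the proof. ∎

### Proof of Theorem 3.8

All computed matrices are block diagonal with respect to the cells. We first analyze an *ideal run*, which uses the same random draws as Algorithm 2. After each call of Algorithm 1, it substitutes the exact product of the two inputs on every cell where the error has spectral norm above $1/4$. This substitution does not increase the Frobenius error and respects the range bounds.

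*Spectral norms in the ideal run.* We claim that $\|\tilde X_k\|\le\sqrt2$. Initially, $\|\tilde X_0\|\le\|H'\|\le1$. Let $E_1,E_2$ be the errors of the two products in step $k$. Then

$$\tilde X_{k+1}=\mathcal S\big(g(\tilde X_k)+E\big),\tag{A.7}$$

where $E$ is the symmetric part of $-(\tilde X_kE_1+E_2)/2$. On $[-\sqrt2,\sqrt2]$ we have $|g|\le1$ and $|g'|\le3/2$. Therefore

$$\|\tilde X_{k+1}\|\le1+(\sqrt2+1)/8<\sqrt2 .$$

In addition, $\|Y\|\le9/4$.

*Frobenius errors in the ideal run.* Since $|1-\phi(v)|\le C\min\{1,|v|^2\}$, Lemma 3.7 and (A.5) give

$$\|\mathcal SX_k-X_k\|_\circ\le C\tau_k.\tag{A.8}$$

The grid separates $i$ from $j$ with probability at most $d\,r_{ij}/L^3$. Thus $\|H-H'\|_\circ\le CL^{-3/2}$.

Put $e_k=\|\tilde X_k-X_k\|_\circ$. We prove by induction that

$$e_k\le C_1(k+1)\tau_k,\tag{A.9}$$

with $C_1$ independent of the constant $C_0$ in (4.2). The case $k=0$ follows from the last two estimates.

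Because $2^J<4L$ and $\rho_k\le L$,

$$\tau_k\le8\min\{2^{-a/2},\rho_k2^{-3a/2}\}\qquad(a\le J).\tag{A.10}$$

Assume (A.9) for some $k<K$. If $C_0$ is large in terms of $C_1$, then Lemma 3.7 and (A.10) show that $t^k$ bounds the shells of $\tilde X_k$. Lemma 3.3 gives $\|E_1\|_\circ\le\tau_k$, and hence

$$\|Y-X_k^2\|_\circ\le(1+\sqrt2)e_k+\tau_k .$$

For the same reason, $t^k$ bounds the shells of $Y$, and so $\|E_2\|_\circ\le\tau_k$. Now (A.1), (A.7) and (A.8) yield

$$e_{k+1}\le\tfrac32e_k+C\tau_{k+1},$$

where $C$ depends on neither $C_0$ nor $C_1$. Since $\tau_{k+1}=\frac32\tau_k$, the induction closes if we choose first $C_1$ and then $C_0$ large enough. In particular,

$$e_K\le CK\varepsilon^{-2}(K\varepsilon^{-2})^{-3/2}\le C\varepsilon.$$

*The actual run.* Condition on the grid. A cell contains at most $CL^{3d}$ indices, and the sampling probabilities in a cell depend only on the matrices in that cell. The two runs therefore agree on a cell until the first substitution there.

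By (A.10), $t^k_J/\tau_k\ge C_0K/8$. Apply Lemma 3.3(b) to one cell of the ideal run, conditionally on the past, and sum over the $2K$ calls. The probability that a substitution ever occurs in this cell is at most

$$\delta=CKL^{3d}\exp(-c_dC_0^2K^2/64).$$

As $K$ is of order $\log(1/\varepsilon)$, we have $\delta=O(1/L)=O(\varepsilon^2)$.

Step 3 of Algorithm 2 changes nothing in a cell without substitutions. In any other cell, each resulting row differs from the corresponding row of $X_K$ by at most $3$. Hence the actual result satisfies

$$\|\tilde X_K-X_K\|_\circ^2\le e_K^2+9\delta\le C\varepsilon^2.$$

Lemma 3.7 then gives $\|\tilde D-D\|_\circ\le C\varepsilon$.

*Work.* Let $a\ge b$. In (4.2), use the second term of the minimum for $t^k_a$ and the first for $t^k_b$. By Lemma 3.3, the expected fraction of indices kept in the ideal run is

$$\widehat O(1)\,2^{3(J-a)}\,2^{-b}.$$

The actual run adds at most $\delta=O(2^{-b})$ to this fraction. Lemma 3.4 with $\alpha=1-1/d$ bounds the work for the pair by

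$$\widehat O\big(n\,2^{ad}\,2^{3\Lambda(J-a)}\,2^{bd\,w(\alpha)}\big).$$

If $3\Lambda\le d$, this is $\widehat O(nL^{d(1+w(\alpha))})$. For $d\ge3$, the condition holds for both choices of $w$. For $w_{\rm f}$ it also holds when $d=1$, where $\Lambda=1/4$, and when $d=2$, where $\Lambda=1/2$.

There are $2K(J+1)^2=\widehat O(1)$ pairs in total, and the remaining operations cost $O(nKL^d)$. Substituting $L=\widehat O(\varepsilon^{-2})$ and $w_{\rm f}(2/3)=1/24$ gives the stated bounds. ∎

### Proof of Theorem 5.1

For an absolute constant $C_*$, at least half of the $M\times m$ sign matrices, $m\le M$, have spectral norm at most $C_*\sqrt M$ [22, Theorem 4.4.5]. Call these matrices admissible.

(a) Divide the lattice box into cubes of side $r$, each with $M=r^d$ sites. Take $B=I$. Let $A$ be block diagonal, each block being $c_0r^{-s-d/2}$ times an admissible sign matrix. For a small constant $c_0$, all these matrices belong to $\mathcal D_s$ and also satisfy the pointwise decay bound with $\lambda=s+d/2$. There are at least $2^{nM-n/M}$ of them.

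Suppose that an algorithm reads at most $\nu$ elements in expectation on each input. By Markov's inequality, its random draws can be fixed so that, on at least half of these inputs, it reads at most $4\nu$ elements and has error at most $2\varepsilon$. Every query has at most two possible answers, so there are at most $2^{4\nu}$ outputs on this half.

Two such inputs with the same output satisfy $\|A-A'\|_\circ\le4\varepsilon$. If they differ in a fraction $\varphi$ of the signs, then $\|A-A'\|_\circ=2c_0r^{-s}\sqrt\varphi$. Choose $r$ as a sufficiently small constant multiple of $\varepsilon^{-1/s}$, so that $\varphi\le1/100$. A Hamming ball of this relative radius has at most $2^{nM/4}$ elements. Thus

$$2^{4\nu}\,2^{nM/4}\ge2^{nM-n/M-1},$$

and $\nu=\Omega(nM)=\Omega(nN)$.

For the density matrix, put two indices at each site and take

$$H=\frac12\begin{pmatrix}I&A\\A^T&-I\end{pmatrix},\qquad \hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

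Then $H^2=(I+\hat A^2)/4$, which gives the norm bound and the gap. The off-diagonal part of $\operatorname{sign}H$ is $\hat A(I+\hat A^2)^{-1/2}$. On $[-1,1]$ the function $x/\sqrt{1+x^2}$ has a Lipschitz inverse. By (A.1), $\|A-A'\|_F\le C\|D-D'\|_F$, and the same count applies.

(b) Choose a smooth even function $h$ on the torus $[-\pi,\pi]^d$ with $|h|\le1$. Let it be negative inside the Euclidean ball of a small radius $k_F$, positive outside, and have non-zero gradient on the boundary. Let $H$ be its Toeplitz matrix on the lattice box. Its elements decay faster than every power.

By Szegő's theorem, the eigenvalue distribution of $H$ tends to the distribution of $h$ as the box grows. The set $\{|h|\le y\}$ has measure $O(y)$. So, for fixed $\varepsilon$, condition (M) holds in all large boxes.

The $\|\cdot\|_\circ$ distance between $f(H)$ and the Toeplitz matrix of $f\circ h$ tends to zero for polynomials $f$, and hence for continuous $f$. This extends to the step function because the limiting distribution has no atom at zero. Thus $D$ is asymptotic to the Toeplitz matrix whose element at displacement $v\ne0$ is

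$$\Big(\frac{k_F}{2\pi|v|}\Big)^{d/2}J_{d/2}(k_F|v|)
=C|v|^{-(d+1)/2}\Big(\cos\big(k_F|v|-\tfrac{\pi(d+1)}4\big)+O(|v|^{-1})\Big),$$

where $J_{d/2}$ is the Bessel function.

For small $k_F$, the phase changes little across a unit cube. For large $r$, the cosine therefore has modulus at least $1/4$ at a fixed positive fraction of the lattice points with $r\le|v|\le2r$. This gives $\Omega(nr^d)$ elements whose squares are $\Omega(r^{-d-1})$. A matrix that vanishes at half of them is at distance $\Omega(r^{-1/2})$. Take $r$ to be a sufficiently small constant multiple of $\varepsilon^{-2}$, and then take the box large. ∎

### Proof of Theorem 5.2

Let $r$ be a power of two, let $M=r^d$, and let $m$ be the power of two in $(M^\kappa/2,M^\kappa]$. Divide the $M$ indices of a cube into $m$ equal groups. Let $V$ be the $m\times M$ incidence matrix of the groups, so that $VV^T=(M/m)I$.

For admissible sign matrices $U$ and $W^T$ of size $M\times m$, use the diagonal blocks

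$$A=\frac{c_0\sqrt m}{M}\,UV,\qquad B=\frac{c_0\sqrt m}{M}\,V^TW,\qquad\text{so that}\qquad AB=\frac{c_0^2}{M}\,UW.\tag{A.11}$$

The blocks $A$ and $B$ have spectral norm at most $c_0C_*$. Their elements all have the same modulus, which is at most $c_0r^{-s-d/2}$. For small $c_0$, the block diagonal matrices therefore lie in $\mathcal D_s$.

(a) Choose $U$ and $W$ independently and uniformly among the admissible matrices. The weights of a norm-based method are independent of this choice. Let $\bar\omega_{ilj}$ be the mean of $\omega_{ikj}$ over the indices $k$ in group $l$.

The distribution of $U$ is invariant under sign changes of its columns. For fixed $i,j$, the variables $u_{il}w_{lj}$ are thus orthonormal. The squared error, averaged over the inputs, equals

$$c_0^4\,\frac mM\;\mathbb E\operatorname*{mean}_{i,l,j}\,(1-\bar\omega_{ilj})^2 ,$$

where the mean runs over the $nMm$ triples within the blocks.

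Since $m/M\ge r^{-2s}/2$, we can choose $r$ of order $\varepsilon^{-1/s}$ with $c_0^4m/M\ge4\varepsilon^2$. The expected mean is then at most $1/4$. In expectation, at least three quarters of the triples must contain a non-zero weight, which gives $\Omega(nMm)=\Omega(nN^{1+\kappa})$.

The expected mean of $\bar\omega_{ilj}$ is also at least $1/2$. If all weights lie in $\{0,1\}$, at least $nM^2/2$ of them are non-zero in expectation.

(b) Use a single block (A.11), so that $n=M$, with $c_0$ small enough for the given norm bound. Request the accuracy $\varepsilon=\delta c_0^2\sqrt{m/M}$. Then $N=O(M)$ for fixed $\delta$. Multiplying the output by $M/c_0^2$ gives $UW$ with root-mean-square Frobenius error at most $\delta M\sqrt m$, with work $O(M^{2+y})$. ∎
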